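\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Approximate controllability by a single pulse]{Approximate controllability by a single pulse of a semilinear heat equation with non-instantaneous impulses, memory and delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leiva, Zouhair, Entekhabi and Delgado proved the interior approximate controllability of a one-dimensional semilinear heat equation with non-instantaneous impulses, memory and a fixed positive delay. They assume that mild solutions exist and are unique, and that the nonlinear perturbation is bounded by a continuous function of the norm of the delayed state. We give a short, self-contained proof of their theorem under the same hypotheses. The control is one rectangular pulse, whose effect is given by an exact formula. The proof needs no Gramian operator, no uniqueness theorem for Dirichlet series and no estimate of the memory term.
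\end{abstract}

\maketitle

\section{Introduction}

Differential equations with impulses go back to Mil'man and Myshkis \cite{MM}. Hern\'andez and O'Regan \cite{HO} introduced non-instantaneous impulses, which prescribe the state during whole intervals of time. It is natural to ask whether controllability survives such impulses when memory and delay are also present. Leiva, Zouhair, Entekhabi and Delgado \cite{LZED} studied this question for the following system, posed for $x\in[0,\pi]$:
\begin{equation}\label{1.1}
\left\{
\begin{aligned}
&\omega_t-\omega_{xx}=\mathbf{1}_\theta u+\int_0^t M(t,s)\,g(\omega(s-r,x))\dd s\\
&\hspace{22mm}+f(t,\omega(t-r,x),u(t,x)), && t\in\textstyle\bigcup_{i=0}^N(s_i,t_{i+1}],\\
&\omega(t,0)=\omega(t,\pi)=0, && t\in(0,T),\\
&\omega(t,x)=h(t,x), && t\in[-r,0],\\
&\omega(t,x)=G_i(t,\omega(t,x),u(t,x)), && t\in(t_i,s_i],\ 1\le i\le N.
\end{aligned}
\right.
\end{equation}
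Here $r>0$, $0=s_0<t_1\le s_1<\dots<t_N\le s_N<t_{N+1}=T$, and $\theta\subset[0,\pi]$ is open and nonempty. Their main result \cite[Theorem 4.1]{LZED} says that \eqref{1.1} is approximately controllable on $[0,T]$, provided that it is uniquely solvable and that $f$ obeys the bound \eqref{4.1} below, which is uniform in the control.

Their proof follows a technique of Bashirov and his coauthors (see \cite{BG}), as do the related works \cite{GL1,GL2,ZL}. The linear equation is first shown to be approximately controllable on every interval $[T-l,T]$. This uses a uniqueness theorem for Dirichlet series \cite[Lemma 3.14]{CP} and the analyticity of the eigenfunctions. Controls are then built from the regularized inverse $(\alpha I+Q_{Tl})^{-1}$ of the Gramian. Finally, the memory and the perturbation are estimated as errors, and one takes first $l$ and then $\alpha$ small.

We prove the same theorem without these steps. We compare the controlled solution with the uncontrolled solution $z$ of the \emph{nonlinear} system. Fix any time $\tau$ with $\max\{s_N,T-r\}<\tau<T$, and let the control equal $v/\delta$ on $(\tau,\tau+\delta]$ and zero elsewhere. The impulses and the memory terms of the two solutions then coincide, and the perturbations differ only while the pulse lasts. Hence, with $S$ denoting the heat semigroup,
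\begin{equation}\label{1.2}
\omega(T)\longrightarrow z(T)+S(T-\tau)\mathbf{1}_\theta v\qquad\text{as }\delta\to0^+.
\end{equation}
One application of the identity theorem shows that these limits form a dense set.

The ingredients are known, and our contribution is to combine them in \eqref{1.2}. That a late control does not affect the delayed state is the principle of the method of steps, and it is also used in \cite{GL1,GL2,LZED}. Large controls on short intervals are a classical device of geometric control theory; see Jurdjevic and Kupka \cite{JK} and, for parabolic equations, Nersesyan \cite{N}. The approximate controllability of the linear heat equation by an action at one instant is also known; see Qin and Wang \cite[Section 1]{QW}, and Phung, Wang and Xu \cite{PWX} for quantitative results. On an interval it takes only a few lines, which we include, so that none of the cited results is used in the proof.

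Section \ref{sec2} recalls the setting of \cite{LZED}. Section \ref{sec3} contains the linear lemma. Section \ref{sec4} proves the theorem and ends with two remarks and a question.

\section{Abstract Formulation of the System}\label{sec2}

Let $\X=\U=L^2[0,\pi]$, with norm $\|\cdot\|$ and orthonormal basis $\phi_n(x)=\sqrt{2/\pi}\,\sin nx$, $n\ge1$. Put
\[
S(t)\xi=\sum_{n=1}^\infty e^{-n^2t}\langle\xi,\phi_n\rangle\phi_n,\qquad B_\theta v=\mathbf{1}_\theta v.
\]
These operators are self-adjoint contractions, and $S$ is strongly continuous. We write $f^1,g^1,G_i^1$ for the $\X$-valued maps induced by $f,g,G_i$; for example, $f^1(t,y,v)(x)=f(t,y(x),v(x))$. The memory and the perturbation are collected in
\begin{equation}\label{2.1}
f^2(t,\omega,v)=\int_0^tM(t,m)\,g^1(\omega(m-r))\dd m+f^1(t,\omega(t-r),v).
\end{equation}
This expression involves $\omega$ only on $[-r,t-r]$.

The histories $h$ belong to the space $\mathcal{PW}$ of piecewise continuous maps from $[-r,0]$ to $\X^{1/2}=H_0^1(0,\pi)$. Solutions are sought in the space $\mathcal{PC}(\X)$ of maps $[-r,T]\to\X$ that are piecewise continuous on $[-r,0]$ and continuous on $[0,T]$ apart from possible jumps at $t_1,\dots,t_N$, where they are left continuous. Such maps are bounded.

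\begin{df}
A \emph{mild solution} of \eqref{1.1} is a map $\omega\in\mathcal{PC}(\X)$ such that $\omega=h$ on $[-r,0]$, $\omega(t)=G_i^1(t,\omega(t),u(t))$ on each $(t_i,s_i]$, and
\begin{equation}\label{2.2}
\omega(t)=S(t-s_i)p_i+\int_{s_i}^tS(t-s)\big[B_\theta u(s)+f^2(s,\omega,u(s))\big]\dd s
\end{equation}
on each $(s_i,t_{i+1}]$. Here $p_0=h(0)$, and $p_i=G_i^1(s_i,\omega(s_i),u(s_i))$ for $i\ge1$.
\end{df}

We keep the standing hypothesis of \cite{LZED}.
\begin{enumerate}
\item[(H)] The kernel $M$ is essentially bounded, and the nonlinearities are regular enough that \eqref{1.1} has exactly one mild solution for every $h\in\mathcal{PW}$ and $u\in L^2(0,T;\U)$.
\end{enumerate}
Apart from unique solvability, the only regularity we use is the measurability of $s\mapsto f^1(s,y(s),v)$ for piecewise continuous $y$ and fixed $v$. It is implicit in \eqref{2.2} and holds whenever $f$ is Borel.

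\begin{df}
System \eqref{1.1} is \emph{approximately controllable} on $[0,T]$ if, for every $h\in\mathcal{PW}$, the final states $\omega(T)$ produced by the controls $u\in L^2(0,T;\U)$ are dense in $\X$.
\end{df}

\section{Control of the Linear Equation at One Instant}\label{sec3}

\begin{lem}\label{lem}
For every $l>0$, the operator $S(l)B_\theta$ has dense range in $\X$.
\end{lem}

\begin{proof}
Let $\xi$ be orthogonal to the range. Then $B_\theta S(l)\xi=0$ by self-adjointness, that is,
\[
F(x)=\sum_{n=1}^\infty e^{-n^2l}\langle\xi,\phi_n\rangle\phi_n(x)
\]
vanishes almost everywhere on $\theta$. For complex $x$ with $|x|\le R$, the $n$th term has modulus at most $\|\xi\|e^{-n^2l+nR}$, so $F$ is entire. By the identity theorem, $F\equiv0$. All its coefficients $e^{-n^2l}\langle\xi,\phi_n\rangle$ therefore vanish, and $\xi=0$.
\end{proof}

\section{Approximate Controllability of the Semilinear Equation}\label{sec4}

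Fix any $\tau$ with $\max\{s_N,T-r\}<\tau<T$. By a \emph{pulse} we mean a control
\[
u_\delta(t)=\frac1\delta\,\mathbf{1}_{(\tau,\tau+\delta]}(t)\,v,\qquad v\in\U,\quad 0<\delta<T-\tau.
\]
The following statement is \cite[Theorem 4.1]{LZED}, with the addition that pulses suffice.

\begin{thm}\label{thm}
Let $r>0$ and assume \textup{(H)}. Suppose that, for some continuous $\rho:\R_+\to\R_+$,
\begin{equation}\label{4.1}
\|f^1(t,y,v)\|\le\rho(\|y\|),\qquad (t,y,v)\in[0,T]\times\X\times\U.
\end{equation}
Then \eqref{1.1} is approximately controllable on $[0,T]$. In fact, for every $h\in\mathcal{PW}$, the final states produced by pulses are dense in $\X$.
\end{thm}

\begin{proof}
Let $z$ be the mild solution with history $h$ and control $0$. Since $z$ is bounded, $K=\sup_{0\le s\le T}\rho(\|z(s-r)\|)$ is finite. Fix $v\in\U$ and put
\[
d_\delta(s)=f^1(s,z(s-r),u_\delta(s))-f^1(s,z(s-r),0).
\]
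This function vanishes outside $(\tau,\tau+\delta]$, and $\|d_\delta(s)\|\le2K$. Define $\omega^\delta\in\mathcal{PC}(\X)$ by $\omega^\delta=z$ on $[-r,\tau]$ and
\begin{equation}\label{4.2}
\omega^\delta(t)=z(t)+\int_\tau^tS(t-s)\big[B_\theta u_\delta(s)+d_\delta(s)\big]\dd s,\qquad \tau<t\le T.
\end{equation}

We check that $\omega^\delta$ is the mild solution for $u_\delta$. Up to time $\tau$ the pair $(\omega^\delta,u_\delta)$ equals $(z,0)$. It therefore satisfies all the conditions up to that time and, since $s_N<\tau$, it has the same $p_N$. Since $T-r<\tau$, formula \eqref{2.1} gives
\[
f^2(s,\omega^\delta,u_\delta(s))=f^2(s,z,0)+d_\delta(s),\qquad 0\le s\le T.
\]
Hence, inserting \eqref{2.2} for $z$ (with $i=N$) into \eqref{4.2} yields \eqref{2.2} for $\omega^\delta$ on $(\tau,T]$. Thus $\omega^\delta$ is a mild solution, and by (H) it is the only one.

At the final time, \eqref{4.2} reads
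\begin{equation}\label{4.3}
\omega^\delta(T)=z(T)+\frac1\delta\int_\tau^{\tau+\delta}S(T-s)B_\theta v\dd s+\int_\tau^{\tau+\delta}S(T-s)d_\delta(s)\dd s.
\end{equation}
The middle term is the mean value of a continuous function, and the last term has norm at most $2K\delta$. Therefore
\[
\lim_{\delta\to0^+}\omega^\delta(T)=z(T)+S(T-\tau)B_\theta v.
\]
By Lemma \ref{lem}, these limits form a dense subset of $\X$ as $v$ ranges over $\U$. So the final states produced by pulses are dense as well.
\end{proof}

\begin{rmq}
The identity theorem only needs the zeros of $F$ to have an accumulation point. Lemma \ref{lem} and Theorem \ref{thm} thus hold, with the same proofs, for every measurable $\theta\subset[0,\pi]$ of positive measure.
\end{rmq}

\begin{rmq}
Still assuming (H), one may replace \eqref{4.1} by sublinear growth in the control. Suppose that for each $R\ge0$ there is $\sigma_R:\R_+\to\R_+$ with $\sigma_R(a)/a\to0$ as $a\to\infty$ and
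\[
\|f^1(t,y,v)\|\le\sigma_R(\|v\|)\qquad\text{whenever }\|y\|\le R.
\]
Take $R=\sup_t\|z(t)\|$. Then each $d_\delta$ is bounded, and the last term of \eqref{4.3} has norm at most $\delta\sigma_R(\|v\|/\delta)+\delta\sigma_R(0)$, which tends to $0$. The rest of the proof is unchanged. Sublinear power growth in the control has been treated for related equations by Rothe's fixed point theorem \cite{LM}. Linear growth cannot be allowed in general: for $N=0$, $g=0$, $\theta=(0,\pi)$ and $f(t,y,u)=-u$, the control disappears from \eqref{1.1}.
\end{rmq}

\subsection{Open Problem}
Formula \eqref{4.2} is explicit because the nonlinear terms do not involve the state after time $\tau$. This fails when $r$ is replaced by a variable delay $r(t)$ that tends to $0$ as $t\to T$. We do not know whether that case can be handled by an equally elementary argument.

\begin{thebibliography}{99}

\bibitem{BG} A. E. Bashirov and N. Ghahramanlou, \emph{On partial $S$-controllability of semilinear partially observable systems}, Internat. J. Control \textbf{88} (2015), 969--982.

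\bibitem{CP} R. F. Curtain and A. J. Pritchard, \emph{Infinite Dimensional Linear Systems Theory}, Lecture Notes in Control and Information Sciences 8, Springer, Berlin, 1978.

\bibitem{GL1} C. Guevara and H. Leiva, \emph{Controllability of the impulsive semilinear heat equation with memory and delay}, J. Dyn. Control Syst. \textbf{24} (2018), 1--11.

\bibitem{GL2} C. Guevara and H. Leiva, \emph{Controllability of impulsive semilinear evolution equations with memory and delay in Hilbert spaces}, arXiv:2007.05570.

\bibitem{HO} E. Hern\'andez and D. O'Regan, \emph{On a new class of abstract impulsive differential equations}, Proc. Amer. Math. Soc. \textbf{141} (2013), 1641--1649.

\bibitem{JK} V. Jurdjevic and I. Kupka, \emph{Polynomial control systems}, Math. Ann. \textbf{272} (1985), 361--368.

\bibitem{LM} H. Leiva and N. Merentes, \emph{Approximate controllability of the impulsive semilinear heat equation}, J. Math. Appl. \textbf{38} (2015), 85--104.

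\bibitem{LZED} H. Leiva, W. Zouhair, M. N. Entekhabi and E. L. Delgado, \emph{Approximate controllability of semi-linear heat equation with non instantaneous impulses, memory and delay}, arXiv:2008.02094.

\bibitem{MM} V. D. Mil'man and A. D. Myshkis, \emph{On the stability of motion in the presence of impulses}, Sibirsk. Mat. Zh. \textbf{1} (1960), 233--237.

\bibitem{N} V. Nersesyan, \emph{Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension}, arXiv:1901.04890.

\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, \emph{Impulse output rapid stabilization for heat equations}, J. Differential Equations \textbf{263} (2017), 5012--5041.

\bibitem{QW} S. Qin and G. Wang, \emph{Controllability of impulse controlled systems of heat equations coupled by constant matrices}, J. Differential Equations \textbf{263} (2017), 6456--6493.

\bibitem{ZL} W. Zouhair and H. Leiva, \emph{Controllability of suspension bridge model proposed by Lazer and McKenna under the influence of impulses, delays, and non-local conditions}, arXiv:2212.13978.

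\end{thebibliography}

\end{document}
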